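# Learning Symmetric Mixed Linear Regressions under Feedback: Persistent Excitation Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Guo (2025) identify the unbalanced symmetric mixed linear regression (MLR) from feedback data whose regressors satisfy $\|\phi_n\|^2=O(n^\delta)$ with $\delta<1/2$. Ordinary linear regression needs no such restriction: under persistent excitation (PE), least squares converges for every $\delta$. We determine how far the restriction can be relaxed. For every $\delta>1$ we construct, in a large enough fixed dimension, a deterministic output feedback law whose information matrix eventually lies between $nI$ and $n^\delta I$ along every trajectory. Under this law no estimator is consistent, even for the direction of the parameter, and even if the law, the mixing probability and the noise variance are known. Conversely, PE suffices in every dimension when $\delta\le1$, and for every $\delta$ when the regressors are deterministic. We also show that the best exponent in an error bound of the form $O(n^\kappa/\lambda_{\min}(n))$ is $\max\{1/2,\delta\}$.

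## 1. Introduction

Mixed linear regression describes a system that switches between linear submodels without revealing which one is active. Its basic instance is the symmetric model
$$y_{n+1}=z_n\beta^{*\top}\phi_n+w_{n+1},\tag{1}$$
where the hidden label $z_n\in\{\pm1\}$ equals $1$ with probability $p$. In control applications the regressor $\phi_n$ depends on earlier outputs. Data conditions are therefore stated through the extreme eigenvalues $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ of $S_n=\sum_{k\le n}\phi_k\phi_k^\top$. The PE condition is $n=O(\lambda_{\min}(n))$.

Four lines of earlier work bear on the conditions that (1) requires.

*i) Stochastic regression.* Consider a linear regression with adapted regressors and martingale difference noise whose conditional moments of some order above two are almost surely bounded. The recursive least squares (LS) estimate satisfies
$$\|\theta_{n+1}-\theta^*\|^2=O\big(\log(e+\lambda_{\max}(n))/\lambda_{\min}(n)\big)\quad\text{a.s.}\tag{2}$$
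(Lai and Wei, 1982; Chen and Guo, 1991, Chapter 4). Feedback can force a logarithmic loss on every estimator (Khamaru et al., 2021; Lattimore, 2023).

*ii) MLR with independent or stationary data.* The expectation-maximization (EM) algorithm has been analyzed for independent samples (Balakrishnan et al., 2017; Kwon et al., 2021; Luo and Hashemi, 2026) and for stationary ergodic ones (Liu et al., 2023).

*iii) Robust regression.* A few influential samples can obstruct estimation at a fixed sample size (d'Orsi et al., 2021). Robust prediction is nevertheless possible with adaptively chosen regressors (Chen et al., 2021).

*iv) MLR with feedback data.* The closest work is Liu et al. (2025). For $p\ne1/2$ and $\|\phi_n\|^2=O(n^\delta)$ with $\delta<1/2$, their recursive algorithm has error
$$\|\tilde\beta_{n+1}\|^2=O\Big(\frac{n^\kappa}{\lambda_{\min}(n)}\Big)\ \text{a.s.},\qquad \kappa=\max\Big\{\frac12+\delta,\frac{2+\delta}3\Big\}+\varepsilon .\tag{3}$$

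These results leave two questions open. Firstly, regressor growth costs a logarithm in (2) but a power of $n$ in (3). The lower bounds in i) do not explain this difference, so one might expect a better estimator to need no restriction on $\delta$. Secondly, (3) has no matching lower bound.

This paper answers both questions.

- We construct a feedback law that is persistently exciting along every trajectory and defeats every estimator. The ratio $\lambda_{\max}(n)/\lambda_{\min}(n)$ can be kept below any positive power of $n$, and the minority label can be arbitrarily rare.
- We prove that PE guarantees consistent identification in every dimension if and only if $\delta\le1$. For deterministic regressors it does so for every $\delta$.
- We prove that the best exponent in (3) is $\max\{1/2,\delta\}$. The weighted LS step of Liu et al. (2025) already has the best exponent for its own target, $(2p-1)\beta^*$.

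Section 2 describes the model, the feedback law and the estimators. The results are stated in Section 3 and proved in Section 4. Section 5 works out a small instance, and Section 6 lists what remains open.

## 2. Problem Formulation

### 2.1 Notations

Let $\varphi$ be the standard normal density, and put
$$f_{x,q}(y)=q\varphi(y-x)+(1-q)\varphi(y+x),\qquad f_x=f_{x,p}.$$
We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $H^2(f,g)=1-\int\sqrt{fg}$. We use the standard inequalities $\mathrm{TV}^2\le \mathrm{KL}/2$ and $\mathrm{TV}^2\le2H^2$.

An *estimator* is a sequence of measurable functions $\hat\beta_n$ of $\{\phi_k,y_{k+1}\}_{k\le n}$. Constants in almost sure bounds may be random. Choices from finite sets are made by a fixed ordering.

### 2.2 Model Description

Let $\mathcal F'_n=\sigma\{\phi_k,w_k,z_{k-1}:k\le n\}$ and $\mathcal F_n=\mathcal F_n'\vee\sigma(z_n)$. We use the assumptions of Liu et al. (2025), without their upper limit on $\delta$. By rescaling the data and changing the signs of $\beta^*$ and $z_n$, we take the known noise variance to be $1$ and $p>1/2$.

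**Assumption 1.** $P(z_n=1\mid\mathcal F'_n)=p$ for a constant $p\in(1/2,1]$.

**Assumption 2.** The conditional law of $w_{n+1}$ given $\mathcal F_n$ is $\mathcal N(0,1)$.

**Assumption 3.** $\|\phi_n\|^2=O(n^\delta)$ a.s., for a constant $\delta\ge0$.

Put $\rho=2p-1$ and call $x_n=\beta^{*\top}\phi_n$ the *signal*. Given $\mathcal F'_n$, the output $y_{n+1}$ has density $f_{x_n}$.

A *feedback law* is a sequence of Borel maps $\phi_n=\phi_n(y_2,\dots,y_n)$ that do not involve $\beta^*$. With independent labels and noise, it determines the law $P_\beta$ of the whole output sequence for each parameter $\beta$.

### 2.3 The Feedback Law

The parameter will consist of a sign $h=\pm1$ and an infinite string of digits. The controller keeps two explanations of the data, one for each sign. Large regressors test a digit, but the hidden labels leave the outcome uncertain. Many weak signals then settle the digit in both explanations at once, always at two different values. The explanations thus disagree about the label of a large sample. This disagreement supplies excitation while revealing almost nothing about $h$.

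Let $p<1$ and $\gamma=p/(1-p)$. Fix $\varepsilon\in(0,1/2)$, exponents $0<\kappa<\delta$, and positive integers $R,m,d$ with
$$\frac\delta\kappa>\delta_R:=\Big(1+\frac1R\Big)(R+1)^{1/R},\qquad m\ge\gamma^{2R}-\gamma^R+1,\qquad d=2+(R+1)m.\tag{4}$$
Since $\delta_R\to1$, such integers exist whenever $\kappa<\delta$.

**The parameters.** Put $c=(R+1)^{1/R}$, so that $\delta_R=c/(1-c^{-R})$. For an integer $T$ define
$$s_j=e^{-Tc^j},\qquad \eta_j=2^{-j}/T,\qquad M_j=\eta_j/s_j,\qquad L_j=\eta_j^{-6}.$$
For all large $T$,
$$s_{j+1}\le s_j/2\ \ (j\ge1-R),\qquad s_j\le\eta_j^2s_{j-1}\ \ (j\ge1),\qquad 4s_{1-R}\le\varepsilon.\tag{5}$$

Split $\mathbb R^{(R+1)m}$ into $R$ storage blocks and one copy block, each of dimension $m$. For $1\le v\le m$, let $e_{j,v}$ be the $v$th unit vector of storage block $j\bmod R$, and let $e_{*,v}$ be that of the copy block. Put $e_{j,0}=e_{*,0}=0$. For digits $u_j\in U=\{0,\dots,m\}$, set
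$$\beta=(1,h,\xi),\qquad \xi=\sum_{j\ge1}X^h_j(u_j),\qquad X_j^h(u)=s_{j-R}\,e_{j,u}+h\,s_j\,e_{*,u}.\tag{6}$$
By (5), $\|\xi\|\le\varepsilon$. Let $\mu^h$ be the law of $\beta$ when the digits are independent and uniform.

**The regressors.** Round $j$ produces two digits $\hat u_j^+$ and $\hat u_j^-$. Put $\hat\xi_j^h=\sum_{i<j}X_i^h(\hat u^h_i)$. Define $\Psi_j(b;a^+,a^-)=(\psi_1,\psi_2,b)\in\mathbb R^d$ by the two equations
$$\psi_1+h\psi_2=a^h-b^\top\hat\xi^h_j,\qquad h=\pm1 .\tag{7}$$
For $\beta$ as in (6),
$$\beta^\top\Psi_j(b;a^+,a^-)=a^h+b^\top(\xi-\hat\xi_j^h).\tag{8}$$

**The reading rule.** Let $\pi$ be a strictly positive probability vector on $U$ with all entries at most $1/2$. Let $\eta\in(0,1]$ be such that $L=\eta^{-6}$ is an integer.

Cut a circle of length one into half-open arcs of lengths $\pi(0),\dots,\pi(m)$. Let $u^+$ and $u^-$ be the indices of the arcs containing a uniform point and its antipode. Each has law $\pi$, and $u^+\ne u^-$.

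Fix a map $G:U^2\to[0,1]$ whose values at distinct pairs differ by at least $(m+1)^{-2}$. Let $Q$ be the auxiliary law under which
$$Y_l=\rho\eta^2G(u^+,u^-)+w'_l,\qquad 1\le l\le L,$$
with independent standard normal $w'_l$. Define
$$g^h_l(u)=\mathbb E_Q\big[G(u^+,u^-)\mid u^h=u,\ Y_1,\dots,Y_{l-1}\big]\in[0,1].\tag{9}$$
Let $(\hat u^+,\hat u^-)$ be the pair of *distinct* digits for which $\rho\eta^2G(\hat u^+,\hat u^-)$ is nearest to $L^{-1}\sum_lY_l$. By Bayes' formula, all of these are Borel functions of $(\pi,Y)$, defined for every $Y\in\mathbb R^L$.

**Algorithm 1 (round $j\ge1$).** Each regressor is listed with a *nominal signal*, the value that it is designed to produce.

*Step 1 (calibration).* Apply $M_j\Psi_j(0;1,1)$, with nominal signal $M_j$. For $1\le v\le m$, apply $M_j\Psi_j(e_{*,v};0,0)$, with nominal signal $0$.

*Step 2 (tests).* For $j\le i<j+R$ and $1\le v\le m$, apply
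$$M_j\Psi_j(2e_{i,v};-s_{i-R},-s_{i-R}).$$
This is a *test of digit $i$*, with nominal signal $M_js_{i-R}(2\mathbb I_{\{u_i=v\}}-1)$.

*Step 3 (reading).* Compute the posterior $\pi_j$ of $u_j$ from the uniform prior and all tests of digit $j$, treating their signals as nominal. Run the reading rule with $(\pi,\eta)=(\pi_j,\eta_j)$, taking the outputs of this step as $Y_1,\dots,Y_{L_j}$. At its $l$th instant, put $\bar g^h(v)=g_l^h(v)-g_l^h(0)$ and apply
$$\eta_j^2\,\Psi_j\big(b;g_l^+(0),g_l^-(0)\big),\qquad b=\sum_{v=1}^m\Big[\frac{\bar g^+(v)+\bar g^-(v)}{2s_{j-R}}e_{j,v}+\frac{\bar g^+(v)-\bar g^-(v)}{2s_j}e_{*,v}\Big].$$
The nominal signal is $\eta_j^2g^h_l(u_j)$. At the end, record the decoded pair $(\hat u_j^+,\hat u_j^-)$.

*Step 4 (closing).* With $v=\max\{\hat u_j^+,\hat u_j^-\}$, apply $M_j\Psi_{j+1}(e_{j,v};0,0)$, with nominal signal $0$.

Step 3 is well defined for every output sequence. Digit $j$ is tested in at most $R$ rounds, and $\gamma^{-1}\le f_x/f_{-x}\le\gamma$. Hence
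$$\gamma^{-R}\le\pi_j(v)/\pi_j(0)\le\gamma^R.$$
By (4), $1\le m\gamma^{-R}$ and $\gamma^R\le1+(m-1)\gamma^{-R}$. So no entry of $\pi_j$ exceeds the sum of the others.

**The schedule.** Choose $\delta'\in(\kappa\delta_R,\delta)$ and put $n_j=\lceil s_j^{-2/\delta'}\rceil$. Round $j$ occupies the $(R+1)m+L_j+2$ consecutive instants ending at $n_j$. At all other times, $\phi_n=0$. For large $T$ and every $j\ge1$, both this length and $n_{j-1}$ are at most $n_j/2$, so the rounds do not overlap.

### 2.4 Identification Algorithms

The following estimators are not recursive. Their purpose is to show that the lower bound is sharp.

Put $\tau=\log n$ and $\mathcal G_n=\{\beta\in e^{-\tau^2}\mathbb Z^d:\|\beta\|\le\tau\}$. Define
$$\ell_n(\beta,q)=\sum_{k\le n}\log f_{\beta^\top\phi_k,q}(y_{k+1}),\qquad \ell_n(\beta)=\max_{0\le i\le n}\ell_n\Big(\beta,\frac12+\frac i{2n}\Big),$$
$$\mathcal C_n=\Big\{\beta\in\mathcal G_n:\ \ell_n(\beta)\ge\max_{\mathcal G_n}\ell_n-\tau^3,\ \ \max_{k\le n}\big||y_{k+1}|-|\beta^\top\phi_k|\big|\le\tau\Big\}.$$
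A choice from an empty $\mathcal C_n$ is taken to be $0$.

**Algorithm 2.** The input is an excitation exponent $\kappa>1/2$. Put $\alpha=(2\kappa-1)/10$ and $N_j=2^{2^j}$.

*Step 1.* At $n=N_j$, form
$$D_n=\{k:\ \sqrt n<k\le n,\ \ |y_{k+1}|>k^{-\alpha}\|\phi_k\|+3\tau\}.\tag{10}$$
Let $\check\beta_j$ minimize $V_n(\beta)=\#\{k\in D_n:y_{k+1}\beta^\top\phi_k<0\}$ over $\mathcal C_n$.

*Step 2.* For $N_J\le n<N_{J+1}$, output the coordinatewise median of $\check\beta_1,\dots,\check\beta_J$.

## 3. Main Results

The first theorem is the counterexample.

**Theorem 1.** *Let $p\in(1/2,1)$, $\varepsilon\in(0,1/2)$ and $0<\kappa<\delta$, and let (4) hold. For large $T$, Algorithm 1 has the following properties.*

*(i) There is a constant $\bar n$ such that, along every output sequence,*
$$n^\kappa I\le S_n\le n^\delta I\qquad\text{for all }n\ge\bar n.$$

*(ii) The measure $\mu^h$ is supported within distance $\varepsilon$ of $(1,h,0,\dots,0)$, and*
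$$\mathrm{TV}\Big(\int P_\beta\,d\mu^+(\beta),\ \int P_\beta\,d\mu^-(\beta)\Big)\le\varepsilon .$$

*(iii) For every estimator there is a fixed $\beta^*$ with*
$$\limsup_{n\to\infty}P_{\beta^*}\Big(\inf_{t\in\mathbb R}\|t\hat\beta_n-\beta^*\|\ge\frac12\Big)\ge\frac{1-\varepsilon}2 .$$

**Remark 1.** The feedback law is chosen before the estimator, and the estimator may use the law and $p$. With $\kappa=1$, part (i) gives both PE and Assumption 3. If the labels were revealed, LS applied to $z_ny_{n+1}$ would have squared error $O(\log n/n)$ on these same data, by (2).

**Remark 2.** Several ingredients have precedents. Estimates are fed back as offsets in the example of Lai and Wei (1982) and in the lower bounds of Khamaru et al. (2021) and Lattimore (2023). Parameters revealed one scale at a time appear in Li et al. (2019). Formula (9) is a discrete version of the innovations representation (Kailath, 1970). The new step is to combine hidden labels with a coupling that never agrees, which makes the uninformative excitation polynomially large.

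The second theorem shows that the condition $\kappa<\delta$ and the use of feedback are both needed.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose $n^\kappa=O(\lambda_{\min}(n))$ a.s. with $\kappa>1/2$. Put $W=\lceil8(d+1)/\rho^2\rceil$.*

*(i) If $\delta<\min\{2^{1/W}\kappa,\ \kappa+2\alpha\}$, and in particular if $\delta\le\kappa$, the output of Algorithm 2 converges to $\beta^*$ a.s.*

*(ii) If the regressors are deterministic, the same holds for every $\delta$, once (10) is replaced by $D_n=\{k\le n:|y_{k+1}|>\tau^2\}$.*

Taking $\kappa=1$ in the two theorems gives the critical growth exponent.

**Corollary 1.** *Fix $p\in(1/2,1)$. There is, in every dimension, an estimator that is consistent whenever Assumptions 1–3 and PE hold if and only if $\delta\le1$.*

The last theorem concerns the exponent in (3). Call $\kappa\ge0$ *admissible* for $\delta$ if, in every dimension, some estimator satisfies $\lambda_{\min}(n)\|\hat\beta_n-\beta^*\|^2=O(n^\kappa)$ a.s. whenever Assumptions 1–3 hold, with $p$ unknown.

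**Theorem 3.** *Under Assumptions 1–3, any choice $\hat\beta_n\in\mathcal C_n$ satisfies*
$$\lambda_{\min}(n)\,\|\hat\beta_n-\beta^*\|^2=O\big(n^{\max\{1/2,\delta\}}\log^6n\big)\quad\text{a.s.}\tag{11}$$
*The infimum of the admissible exponents is $\max\{1/2,\delta\}$. If the target $\beta^*$ is replaced by $\theta^*=\rho\beta^*$, the infimum is $\delta$.*

**Remark 3.** For $\delta<1/2$, the exponent in (3) exceeds $2/3$, and the best possible is $1/2$. The lower bound $1/2$ follows from a routine moment-matching argument (see Wu and Yang, 2020). The lower bound $\delta$ comes from Theorem 1. It shows that the power $n^\delta$ lost in the weighted LS step of Liu et al. (2025) is unavoidable, even within their range of $\delta$.

## 4. Proofs of the Main Results

### 4.1 Three inequalities

**Lemma 1.** *There are absolute constants $C_0,c_0>0$ such that the following hold.*

*(a) $\mathrm{KL}(f_x\|f_{x'})\le(x-x')^2/2$.*

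*(b) Let $A,B$ be random variables in $[-r,r]$ with equal means, where $r\le1$. Let $w$ be an independent standard normal. Then the laws of $A+w$ and $B+w$ have relative entropy at most $C_0r^4$.*

*(c) For $q\in[1/2,1]$, $H^2(f_{x,p},f_{x',q})\ge c_0\rho^2\min\{1,(x-x')^4\}$.*

*Proof.* Part (a) follows by revealing the label.

For (b), the density of $A+w$ is $\varphi(y)\,\mathbb Ee^{Ay-A^2/2}$. For $|a|\le r$, Taylor's formula gives
$$|e^{ay-a^2/2}-1-ay|\le\tfrac12r^2(1+|y|)^2e^{|y|}.$$
The two densities therefore differ by at most $r^2(1+|y|)^2e^{|y|}\varphi(y)$, and each is at least $e^{-|y|-1/2}\varphi(y)$. Their $\chi^2$ divergence, which dominates KL, is thus at most $C_0r^4$.

For (c), put $t=|x-x'|$, $r=\big||x|-|x'|\big|$ and $b=\min\{|x|,|x'|\}$. The law of $|y|$ does not depend on the mixing weight. For $s\ge0$, the function $F(s)=P(|s+w|>b+1)$ has derivative
$$F'(s)=\varphi(b+1-s)\big(1-e^{-2s(b+1)}\big)\ge0.$$
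On $[b,b+1]$ this is at least $\varphi(1)(1-e^{-2})(s-b)$. So the TV distance is at least a constant times $\min\{1,r^2\}$, which suffices if $r\ge t/3$.

If $r<t/3$, then $xx'<0$ and $|x|>t/3$. The event $\{xy>0\}$ has probability $\frac12+\rho\int_0^{|x|}\varphi$ under $f_{x,p}$, and at most $\frac12$ under $f_{x',q}$. In both cases TV is at least a constant times $\rho\min\{1,t^2\}$. ∎

### 4.2 Proof of Theorem 1

In this subsection, $C$ denotes constants that depend only on $p,m,R$.

**Lemma 2.** *In the reading rule, let $\Lambda^h$ be the law of $(u,Y)$ when $u\sim\pi$ and $Y_l$ has conditional density $f_{\eta^2g_l^h(u)}$ given $u,Y_1,\dots,Y_{l-1}$. Then $\Lambda^h(\hat u^h\ne u)\le C\eta$. The laws of $Y$ under $\Lambda^+$ and $\Lambda^-$ are within $C\eta$ in total variation.*

*Proof.* Compare $\Lambda^h$ with the law of $(u^h,Y)$ under $Q$. The first component has law $\pi$ in both. Given that component and the earlier outputs, $Y_l$ is in both cases a standard normal plus an independent variable bounded by $\eta^2$. By (9), that variable has the same mean $\rho\eta^2g_l^h(u)$ in both cases.

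Lemma 1(b) and the chain rule bound the relative entropy by $C_0L\eta^8=C_0\eta^2$. The two laws are therefore within $C\eta$ in total variation. The law of $Y$ under $Q$ does not involve $h$, which proves the second claim.

Under $Q$, Chebyshev's inequality bounds the probability of decoding the pair wrongly by $4(m+1)^4/(\rho^2\eta^4L)=C\eta^2$. Transferring this bound to $\Lambda^h$ proves the first claim. ∎

**Proof of (i).** Put $A_j=M_js_{j-R}\le M_j$. Let $\phi'$ be the closing regressor of round $j$, and let $\phi''$ be that round's test of digit $j$ with the same $v$. The vector $2\phi'-\phi''$ has the form $(\psi_1,\psi_2,0)$. By (7),
$$\psi_1+h\psi_2=A_j\big(1-2\mathbb I_{\{\hat u_j^h=v\}}\big),\qquad h=\pm1.$$
Exactly one of the two decoded digits equals $v$. Hence
$$2\phi'-\phi''=\pm A_j(0,1,0,\dots,0).\tag{12}$$

The first calibration regressor is $M_j(1,0,\dots,0)$. For each coordinate vector $e$ of $\mathbb R^{(R+1)m}$, either a calibration regressor or one half of a test has the form $M_j(\psi_1,\psi_2,e)$ with $|\psi_1|,|\psi_2|\le1$.

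Let $a\in\mathbb R^d$ be a unit vector, and let $r$ be the maximum of $|a^\top\phi|$ over the regressors of round $j$. The preceding facts give $|a_1|\le r/A_j$ and $|a_2|\le3r/A_j$. They then bound every other coordinate by $5r/A_j$. Thus $r^2\ge A_j^2/(25d)$, and so
$$S_{n_j}\ge\frac{A_j^2}{25d}I,\qquad A_j^2=\eta_j^2e^{2Tc^{j+1}/\delta_R}=n_{j+1}^{\delta'/\delta_R-o(1)}.$$
Since $\delta'/\delta_R>\kappa$, we get $S_n\ge n^\kappa I$ for $n_j\le n\le n_{j+1}$ and all large $j$.

The squared norms of the regressors of round $j$ sum to at most
$$C(M_j^2+L_j\eta_j^4s_j^{-2})\le C\eta_j^{-2}s_j^{-2}.$$
If round $j$ is the last one begun by time $n$, then $n\ge n_j/2$ and $\operatorname{tr}S_n\le n_j^{\delta'+o(1)}$. This is at most $n^\delta$ for large $j$. None of these bounds depends on the outputs.

**Proof of (ii).** The support statement follows from $\|\xi\|\le\varepsilon$. Consider three joint laws of the digits and the outputs. In each, the digits are independent and uniform, and the controller processes the outputs by Algorithm 1. Only the signals differ.

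- Under $P^h$, the signals are the actual ones, given by (8).
- Under $P_1^h$, each $\xi-\hat\xi_j^h$ in (8) is replaced by $\sum_{i\ge j}X_i^h(u_i)$, as if all decoded digits were correct.
- Under $P_0^h$, the signals are nominal.

The output marginal of $P^h$ is $\int P_\beta\,d\mu^h$.

*The nominal laws.* Let group $j$ consist of $u_j$, the outputs of all tests of digit $j$, and the outputs of Step 3 of round $j$. Every nominal signal in a group depends only on $h$, that group's digit, and that group's earlier outputs. All other nominal signals are constants that do not depend on $h$. Under $P^h_0$, the groups and the remaining outputs are therefore independent.

Within group $j$, the test outputs have the same law for both signs, and given them $u_j\sim\pi_j$. Apply Lemma 2 conditionally and sum over $j$, using $\sum_j\eta_j=1/T$. This shows that the output marginals of $P_0^+$ and $P_0^-$ are within $C/T$, and that
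$$P_0^h(B^h)\le C/T,\qquad B^h=\{\hat u_j^h\ne u_j\text{ for some }j\}.$$

*From $P_0^h$ to $P_1^h$.* The signals differ only by contributions from smaller scales, which we bound using (5).

- In Steps 1 and 4, the difference is at most $2M_js_j=2\eta_j$.
- In a test of digit $i$, the digits of index at least $j$ in the tested block are $i,i+R,\dots$. The first gives the nominal signal. The others contribute at most $4M_js_i\le4\eta_j$.
- In Step 3, $b^\top X_j^h(u)=\bar g^h(u)$, so digit $j$ gives the nominal signal. The later digits contribute at most $2\eta_j^2(s_j/s_{j-R}+s_{j+1}/s_j)\le4\eta_j^4$.

The squared differences in round $j$ thus sum to at most $C\eta_j^2+16L_j\eta_j^8\le C\eta_j^2$. Lemma 1(a) and the chain rule bound the relative entropy by $C/T^2$ on every finite horizon, and hence on the infinite one. Therefore $\mathrm{TV}(P_1^h,P_0^h)\le C/T$.

*From $P_1^h$ to $P^h$.* Generate both from the same digits, labels and noise. By induction on time, their outputs coincide as long as every decoded $\hat u_i^h$ equals $u_i$. Hence
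$$\mathrm{TV}(P^h,P_1^h)\le P_1^h(B^h)\le P_0^h(B^h)+C/T\le C/T.$$
The triangle inequality now gives (ii) for large $T$.

**Proof of (iii).** The vectors $b^h=(1,h,0,\dots,0)$ are orthogonal and have squared norm $2$. So the subspace $\mathbb R\hat\beta_n$ is at distance at least $1$ from one of them. By (ii),
$$\sum_{h=\pm1}\int P_\beta\big(\operatorname{dist}(\beta,\mathbb R\hat\beta_n)\ge\tfrac12\big)\,d\mu^h(\beta)\ge1-\varepsilon$$
for every $n$. The reverse Fatou lemma, applied to $(\mu^++\mu^-)/2$, gives the required $\beta^*$. ∎

### 4.3 Proof of Theorem 2

Write $\Delta_k=(\beta-\beta^*)^\top\phi_k$. For $t\le n$, define the $\mathcal F'_t$-measurable set
$$K_n(t)=\Big\{\beta\in\mathcal G_n:\ \sum_{k\le t}\min\{1,\Delta_k^4\}\le\tau^4,\ \ \max_{k\le t}\big||\beta^\top\phi_k|-|x_k|\big|\le2\tau\Big\}.$$
These sets decrease in $t$. By the definition and Cauchy–Schwarz, each $\beta\in K_n(t)$ satisfies
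$$\sum_{k\le t}\min\{1,\Delta_k^2\}\le\sqrt t\,\tau^2,\qquad \#\{k\le t:|\Delta_k|>1\}\le\tau^4.\tag{13}$$
Let $\beta_n^\circ$ be the point of $\mathcal G_n$ nearest to $\beta^*$. The next lemma uses the standard exponential inequality for likelihood ratios (see Zhang, 2006).

**Lemma 3.** *Under Assumptions 1–3, almost surely for all large $n$,*
$$\max_{k\le n}|w_{k+1}|\le\tau/2,\qquad \max_{k\le n}|(\beta_n^\circ-\beta^*)^\top\phi_k|\le1,\qquad \beta_n^\circ\in\mathcal C_n\subset K_n(n).$$

*Proof.* The first claim follows from Gaussian tails, and the second from Assumption 3 and the mesh of the grid.

Put $\ell_t^*=\ell_t(\beta^*,p)$. For fixed $(\beta,q)$, let $H_k^2=H^2(f_{x_k},f_{\beta^\top\phi_k,q})$. Since $1-H_k^2\le e^{-H_k^2}$, the process
$$Z_t=\exp\Big\{\tfrac12\big(\ell_t(\beta,q)-\ell^*_t\big)+\sum_{k\le t}H_k^2\Big\}\tag{14}$$
is a supermartingale with mean at most $1$. There are $e^{O(\tau^2)}$ grid pairs $(\beta,q)$. By Markov's inequality and the Borel–Cantelli lemma, eventually $\log Z_n\le\tau^3/4$ for all of them. In particular, $\max_{\mathcal G_n}\ell_n\le\ell_n^*+\tau^3/2$.

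The largest grid weight $q\le p$ satisfies $f_{x,q}\ge(1-1/n)f_{x,p}$. Also $|\partial_x\log f_{x,q}(y)|\le|x|+|y|$, and the mesh is eventually smaller than every negative power of $n$. Hence $\ell_n(\beta_n^\circ)\ge\ell_n^*-2$ for large $n$. Together with the first two claims, this gives $\beta_n^\circ\in\mathcal C_n$.

For $\beta\in\mathcal C_n$ and its maximizing weight $q$, we now have $\ell_n(\beta,q)\ge\ell_n^*-2-\tau^3$. Thus $\sum_{k\le n}H_k^2\le\tau^3$, and Lemma 1(c) gives the first condition in $K_n(n)$ for large $n$. The second follows from $\big||y_{k+1}|-|x_k|\big|\le\tau/2$. ∎

**Lemma 4.** *If $S_t>0$ and $\tau\ge1$, the set $K_n(t)$ has an $\mathcal F'_t$-measurable partition into at most $2^d$ classes such that any $\beta,\beta'$ in one class satisfy*
$$\max_{k\le t}|(\beta-\beta')^\top\phi_k|\le4d\tau,\qquad \|\beta-\beta'\|^2\le64d^2\tau^4\sqrt t/\lambda_{\min}(t).$$

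*Proof.* Choose $d$ of $\phi_1,\dots,\phi_t$ with the largest absolute determinant. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, every $\phi_k$ with $k\le t$ is a combination of them with coefficients in $[-1,1]$.

Classify $\beta$ by the signs of its products with these $d$ vectors, counting zero as positive. Two members of a class have products that differ by at most $4\tau$ on each chosen vector. This proves the first bound. Combining it with (13),
$$\sum_{k\le t}\big((\beta-\beta')^\top\phi_k\big)^2\le(4d\tau)^2\sum_{k\le t}\min\big\{1,((\beta-\beta')^\top\phi_k)^2\big\}\le(4d\tau)^2\cdot4\sqrt t\,\tau^2,$$
which proves the second. ∎

If $\delta<\kappa$, we may raise it to $\kappa$ without affecting the hypotheses of Theorem 2. So assume $\delta\ge\kappa$ for the rest of its proof.

**Lemma 5.** *Under the hypotheses of Theorem 2, fix $\nu\in(0,\kappa)$. Almost surely, the following holds for all large $n$. For every $\beta\in\mathcal C_n$ with $\|\beta-\beta^*\|\ge1/\tau$, and every real $t\in[e^{\sqrt\tau},n]$, there is an index $k$ with*
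$$t^{(\kappa-\nu)/\delta}<k\le t,\qquad x_k\,\beta^\top\phi_k<0,\qquad y_{k+1}^2\ge t^{\kappa-\nu}.$$

*Proof.* Here $\tau\le\log^2t$, so powers of $\tau$ are $t^{o(1)}$ uniformly in $t$. Excitation gives $\sum_{k\le t}\Delta_k^2\ge t^{\kappa-o(1)}$. Since $\kappa>1/2$, Lemma 3 and (13) give some $k\le t$ with $\Delta_k^2\ge t^{\kappa-o(1)}$.

Then $|\Delta_k|>2\tau$, so $x_k$ and $\beta^\top\phi_k$ have opposite signs. The inequality $|\Delta_k|\le2|y_{k+1}|+2\tau$ gives the bound on $y_{k+1}$. The inequality $\Delta_k^2\le(\tau+\|\beta^*\|)^2\,O(k^\delta)$ gives the bound on $k$. ∎

**Proof of (i).** Let $n=N_j$ and $t_0=\sqrt n=N_{j-1}$. If $S_{t_0}>0$, choose a representative $b$ from each class of $K_n(t_0)$. Otherwise choose none. For each representative, put
$$I_k=\mathbb I\{k\in D_n,\ |x_ky_{k+1}|\ge1,\ x_k\,b^\top\phi_k<0\},\qquad \zeta_k=\operatorname{sgn}(x_ky_{k+1}).$$
Let $E_j$ be the event that some representative has $\sum_kI_k\ge W$ and $\sum_kI_k\zeta_k\le0$.

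*The probability of $E_j$.* For $k>t_0$, the indicator $I_k$ is determined by $\mathcal F'_k$ and $|y_{k+1}|$. Given these, $\zeta_k$ has mean $\rho\tanh|x_ky_{k+1}|$, which is at least $\rho/2$ when $I_k=1$. Hoeffding's lemma and iterated conditioning give
$$\mathbb E\Big[\exp\sum_kI_k\big(\rho^2/8-\rho\zeta_k/2\big)\ \Big|\ \mathcal F'_{t_0+1}\Big]\le1.$$
A union bound over the representatives yields
$$P(E_j\mid\mathcal F'_{N_{j-1}+1})\le2^de^{-\rho^2W/8}<1/3.\tag{15}$$
Also $E_j\in\mathcal F'_{N_j+1}$. By the strong law for bounded martingale differences, the indices $j$ at which $E_j$ occurs have upper density at most $1/3$, almost surely.

*Accuracy outside $E_j$.* Let $j$ be large, and let $\beta\in\mathcal C_n$ satisfy $\|\beta-\beta^*\|\ge1/\tau$. By Lemma 3, $\beta\in K_n(t_0)$. Let $b$ represent its class. Since $\kappa-1/2=5\alpha$, Lemma 4 gives
$$\|\beta-b\|\le t_0^{-5\alpha/2+o(1)}\le n^{-\alpha}.$$
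For $k\in D_n$ we have $|\beta^\top\phi_k|>k^{-\alpha}\|\phi_k\|$, so $\beta^\top\phi_k$ and $b^\top\phi_k$ have the same sign. We also have $|x_k|>2\tau$. So $\beta_n^{\circ\top}\phi_k$ has the sign of $x_k$, and $|x_ky_{k+1}|\ge1$. Consequently,
$$V_n(\beta)-V_n(\beta_n^\circ)=\sum_kI_k\zeta_k.\tag{16}$$

By the hypothesis on $\delta$, we can fix $\nu>0$ with $(\kappa-\nu)/\delta\ge2^{-1/W}$ and $\delta-2\alpha<\kappa-\nu$. Apply Lemma 5 at $t_i=t_0^{2^{i/W}}$ for $1\le i\le W$. It gives a sign disagreement at some $k\in(t_{i-1},t_i]$. This index lies in $D_n$, because $k^{-2\alpha}\|\phi_k\|^2=O(t_i^{\delta-2\alpha})$ while $y_{k+1}^2\ge t_i^{\kappa-\nu}$. Hence $\sum_kI_k\ge W$.

Outside $E_j$, the difference (16) is therefore positive, and $\beta$ is not the minimizer. So $\|\check\beta_j-\beta^*\|<1/\log N_j$ on a set of indices of lower density at least $2/3$. The coordinatewise medians converge to $\beta^*$.

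**Proof of (ii).** Now $K_n(n)$ and its partition are deterministic, so take the representatives from that partition. For $k$ in the modified $D_n$, we have $|\beta^\top\phi_k|>\tau^2-\tau>4d\tau$. The first bound of Lemma 4 then gives (16) again.

Put $r=\kappa/(2\delta)$. Apply Lemma 5 with $\nu=\kappa/2$ at $t=n^{r^i}$, for each $i\ge0$ with $r^i\ge\tau^{-1/2}$. The resulting indices are distinct and lie in $D_n$. Since $\tau=2^j\log2$, there are at least $c_1j$ of them for large $j$, where $c_1>0$ is deterministic.

Replace $W$ by $c_1j$ in the definition of $E_j$. The argument for (15) gives $P(E_j)\le2^de^{-c_1\rho^2j/8}$, which is summable. Hence $\check\beta_j\to\beta^*$ a.s., and so do the medians. ∎

**Remark 4.** In Theorem 1 with $\kappa>1/2$, any two *fixed* parameters can be told apart. Indeed, $\sum_k\min\{1,\Delta_k^4\}<\infty$ would imply $\sum_{k\le n}\Delta_k^2=O(\sqrt n)$, contradicting part (i). So $\sum_kH_k^2=\infty$, and by (14) the likelihood ratio tends to zero a.s. The laws $P_\beta$ are thus pairwise singular, although their mixtures are nearly equal. Mauldin et al. (1983) study such distinctions for abstract families of measures.

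### 4.4 Proof of Theorem 3

By Lemma 3 and (13), for large $n$ every $\beta\in\mathcal C_n$ satisfies
$$\lambda_{\min}(n)\|\beta-\beta^*\|^2\le\sum_{k\le n}\Delta_k^2\le\sqrt n\,\tau^2+\tau^4(\tau+\|\beta^*\|)^2\max_{k\le n}\|\phi_k\|^2 .$$
This proves (11).

For $\theta^*$, divide $y_{k+1}$ and $\phi_k$ by $k^{\delta/2}$. The result is a linear regression with parameter $\theta^*$ and noise $k^{-\delta/2}((z_k-\rho)x_k+w_{k+1})$. This noise is a martingale difference with a.s. bounded conditional fourth moments. By (2), recursive LS has squared error $O(n^\delta\log n/\lambda_{\min}(n))$. This estimator is the first step of the algorithm of Liu et al. (2025).

Now suppose $0\le\kappa<\delta$. Apply Theorem 1 with $p=0.6$ and an excitation exponent in $(\kappa,\delta)$. An error bound with exponent $\kappa$, for either $\beta^*$ or $\theta^*$, would give consistency. This contradicts part (iii).

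Finally, suppose $0\le\kappa<1/2$. Take $d=1$ and $\phi_k=\epsilon k^{-r}$ with $1/4<r<(1-\kappa)/2$, so that $n^\kappa=o(\lambda_{\min}(n))$. The models $(\beta^*,p)=(1,1)$ and $(2,3/4)$ give every output the same mean. By Lemma 1(b), the relative entropy between their infinite output sequences is at most $16C_0\epsilon^4\sum_kk^{-4r}$. For small $\epsilon$ the two laws are not singular, so no estimator is consistent under both. ∎

## 5. Numerical Example

Take $p=0.6$, the value simulated by Liu et al. (2025), and $\kappa=1$. Evaluating (4) gives the following instances of Theorem 1.

| $R$ | $m$ | Dimension $d$ | PE is insufficient for |
|---|---|---|---|
| 1 | 2 | 6 | $\delta>4$ |
| 2 | 4 | 14 | $\delta\ge2.60$ |
| 3 | 10 | 42 | $\delta\ge2.12$ |
| 4 | 22 | 112 | $\delta\ge1.87$ |

In the first row, each digit receives two tests. Suppose their outputs are large, with signs $(+,-)$. The posterior on $\{0,1,2\}$ is then close to $(6,9,4)/19$. For this vector, the antipodal coupling assigns the unordered pairs $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$ the probabilities $11/19$, $1/19$ and $7/19$, with both orders equally likely.

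Each explanation thus draws its digit from the correct posterior, but the two digits always differ. Identity (12) turns that difference into excitation.

## 6. Concluding Remarks

A restriction on regressor growth is necessary for learning the symmetric MLR from feedback data. Under PE, the restriction $\delta<1/2$ can be relaxed to $\delta\le1$, and no further if the conclusion is to hold in every dimension. The obstruction needs both hidden labels and feedback.

The critical exponent for a fixed dimension and a fixed $p$ remains open. In the dimensions given by (4), Theorems 1 and 2 place it between $2^{1/W}$ and $\delta_R$. Our results also leave open whether an algorithm of fixed recursive complexity can reach the endpoint $\delta=1$.
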